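# Exploratory Machine Learning with Fast and Gap-Free Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exploratory machine learning, a learner spends a budget $B$ on observing $K$ candidate features, keeps one of them, and trains a kernel classifier with a reject option. Zhao, Shan, Zhang and Zhou bound the excess risk by $R_{ap}+O(\sqrt{r^2\log K/B})$ when a gap separates the best feature from the rest. Here $r$ measures the size of the kernel class and $R_{ap}$ is an approximation term. We give a method based on convex optimization that, with enough training examples, attains $R_{ap}+O(r^2/B)$ under a gap and $R_{ap}+O(Kr^2/B)$ without one. Both bounds follow from sharper inequalities whose approximation term, unlike $R_{ap}$, can vanish when the Bayes risk is positive. We also prove an instance-dependent bound for non-uniform costs. Lower bounds for all algorithms show that the gap-free rate is optimal in $K$ and $B$, and optimal in $r$ up to a factor $\log r$.

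## 1 Introduction

This paper asks how much feature information a learner must buy when its recorded features cannot explain its labels. Consider a factory that sorts faulty parts into two known categories from photographs. A third kind of fault lies beneath the surface and has been filed under the other two. Several inspections might expose it, but each use costs money. The factory must try them on some parts, adopt one, and train a model that sets aside the parts fitting neither category.

Zhao, Shan, Zhang and Zhou [1] formalized this task as *exploratory machine learning* (ExML). Their main theorem gives a rate of order $\sqrt{\log K/B}$. It assumes unit costs, that the best feature also has the smallest empirical surrogate risk, and that the budget suffices to tell it from the runner-up. Its approximation term exceeds the Bayes risk whenever that risk is positive. Bandit methods for model selection [3] avoid the gap assumption, but they also give square-root rates.

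We improve this guarantee in four ways.

- Under a gap, the rate becomes $1/B$, and the required budget loses a factor $\log K$. Without a gap or an ordering assumption, the rate is $K/B$ (Theorem 1).
- The approximation term is replaced by one that vanishes for a well-specified class. Relative to this term, the rate moves between $K/B$ and $\sqrt{K/B}$ according to the optimal risk (Theorem 1).
- For non-uniform costs, which [1] studies without a guarantee, each feature is charged according to its own cost, complexity and gap (Theorem 2).
- For every profile of costs, complexities and gaps, these charges are necessary up to logarithmic factors (Theorem 3). In particular, the number of features must multiply the complexity of the class.

## 2 ExML: The Learning Framework

### 2.1 Problem Formulation

**Training dataset.** There are $m$ i.i.d. examples $(\hat{\mathbf x},y,a_1,\dots,a_K)$, with $y\in\{\pm1\}$ and $K\ge2$. The learner sees $(\hat{\mathbf x},y)$ for all of them.

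**Candidate features and cost budget.** Reading $a_i$ on one example costs $c_i\ge1$. Queries may be adaptive, and their total cost is at most $B$.

**Testing stage.** The learner returns an index $\hat\imath$ and a rule acting on $\mathbf x=(\hat{\mathbf x},a_{\hat\imath})$. A wrong prediction costs $1$. A rejection, which signals a hidden class, costs $\theta\in(0,1/2)$. We write $R_i$ for the risk with feature $i$, $R_i^*$ for its Bayes risk, and $R_*=\min_iR_i^*$.

A pair $f=(h,g)$ rejects when $g(\mathbf x)\le0$ and otherwise predicts $\operatorname{sign}h(\mathbf x)$. A *soft rule* $q$, with values in $[-1,1]$, predicts $\operatorname{sign}q(\mathbf x)$ with probability $|q(\mathbf x)|$ and otherwise rejects. Its risk is $R_i(q)=\mathbb E\,\psi(yq(\mathbf x))$, where
$$\psi(t)=\max\{\theta(1-t),\ \theta-(1-\theta)t\}$$
is a rescaling of the generalized hinge of [4]. The *rounding* of $q$ is the deterministic pair $(q,|q|-1/2)$.

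Throughout, $C$ denotes a sufficiently large constant that depends only on $\theta$ and may change between occurrences. Numbered constants are fixed and at least $1$.

### 2.2 Benchmarks and the Earlier Guarantee

Feature $i$ comes with a separable RKHS $\mathbb H_i$, a feature map with $\|\Phi_i\|\le\kappa_i$, and a radius $\Lambda_i$, where $\kappa_i,\Lambda_i>0$. Put $r_i=1+\kappa_i\Lambda_i$ and $r=\max_ir_i$. We normalize the surrogate loss of Cortes, DeSalvo and Mohri [2] as
$$\ell(f,\mathbf x,y)=\frac1{3-2\theta}\max\Big\{1+\frac{g(\mathbf x)-yh(\mathbf x)}2,\ \theta\Big(1-\frac{g(\mathbf x)}{1-2\theta}\Big),\ 0\Big\}.$$
The class used in [1] and its enclosing ball are
$$\bar{\mathcal F}_i=\{(h,g):\|h\|,\|g\|\le\Lambda_i\},\qquad \mathcal F_i=\{(h,g):\|h\|^2+\|g\|^2\le2\Lambda_i^2\}.$$
Let $\bar L_i$ and $L_i$ be the respective minima of $\mathbb E\ell$, and let $\bar L_*$ and $L_*$ be their minima over $i$. Lemma 5 and the choice $f=0$ give $R_i^*\le L_i\le\bar L_i<1/2$.

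Our approximation error is $A=L_*-R_*$. It is zero if the ball of a best feature contains its Bayes rule, encoded as in Lemma 5(iii). The term used in [1] is $R_{ap}=(3-2\theta)\bar L_{i^\circ}-R_*$, where $i^\circ$ has the smallest Bayes risk. Thus
$$R_{ap}\ \ge\ (3-2\theta)\bar L_*-R_*\ \ge\ A+(2-2\theta)L_*.\tag{1}$$

Theorem 2 of [1] assumes unit costs and that $i^\circ$ has the smallest empirical surrogate risk on the fully augmented training set, by a gap $\Delta$. With $\kappa=\max_i\kappa_i$ and $\Lambda=\max_i\Lambda_i$, it requires $B\gtrsim(\kappa\Lambda)^2K\log K/\Delta^2$ and states that
$$R_{\hat\imath}(\hat f)-R_*\le R_{ap}+O\Bigg(\sqrt{\frac{\big((\kappa\Lambda)^2+\log(6/\delta)\big)\log K}{B}}\Bigg)\tag{2}$$
with probability $1-\delta-O\big(e^{-\Omega(B\Delta^2/(K\log K))}\big)$. Its proof absorbs terms of order $m^{-1/2}$, so it also uses $m\gtrsim B/\log K$.

## 3 The Approach

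The method scores features by empirical risk minimization, but trains the final model by a separate online procedure. The *scores* $\hat L_i$ and $\tilde L_i$ on a block of examples are the minima of the average of $\ell$ over $\mathcal F_i$ and $\bar{\mathcal F}_i$, respectively. Both are values of convex programs.

### 3.1 Rejection Model

For $f\in\mathbb H_i^2$ and $\alpha\in[0,1/2]$, define a soft rule by
$$u_y=\frac{(\ell(f,\mathbf x,y)-\alpha\theta)_+}{1-\alpha},\qquad q_{f,\alpha}(\mathbf x)=\Big(1-\frac{u_{+1}}\theta\Big)_+-\Big(1-\frac{u_{-1}}\theta\Big)_+.\tag{3}$$

The procedure $\mathrm{Train}(i,\hat L,n)$ queries feature $i$ on $n$ fresh examples $z_t=(\mathbf x_t,y_t)$ and sets
$$G=\frac{\kappa_i}{1-2\theta},\qquad\alpha=\frac{r_i}{2\sqrt{r_i^2+n\hat L}},\qquad\eta=\frac{2\alpha\theta}{G^2},\qquad f_1=0.$$
If $\ell(f_t,z_t)>\alpha\theta$, it obtains $f_{t+1}$ by a subgradient step on $\ell(\cdot,z_t)$ with step size $\eta$. Otherwise $f_{t+1}=f_t$. It returns $\hat q=\frac1n\sum_{t=1}^nq_{f_t,\alpha}$ and its rounding $\hat f$. Unlike the output in [1], $\hat f$ need not belong to the kernel class.

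### 3.2 Feature Exploration

For unit costs we use median elimination with geometrically decreasing round budgets, as in [5, 6].

**Algorithm 1 (Geometric median elimination).** Let $N=\min\{B,m\}$ and $n=\lfloor N/4\rfloor$.

1. Start from $\mathcal A_1=[K]$. For $t=1,\dots,\lceil\log_2K\rceil$, compute $\hat L_i$ for all $i\in\mathcal A_t$ on one fresh block of $n_t=\lfloor2^{t/2}B/(100K)\rfloor$ examples. Let $\mathcal A_{t+1}$ contain the $\lceil|\mathcal A_t|/2\rceil$ features with lowest scores. Call the last survivor $i'$.
2. Repeat step 1 on the same blocks with the scores $\tilde L_i$. Call the survivor $i''$.
3. Compute $\hat L_{i'}$ and $\hat L_{i''}$ on $n$ fresh examples, and let $\hat\imath$ have the lower score. Return $\hat\imath$ and $\mathrm{Train}(\hat\imath,\hat L_{\hat\imath},n)$.

Step 2 serves only to exploit gaps defined through the class of [1].

For non-uniform costs we use successive elimination [5] on the square roots of the scores.

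**Algorithm 2 (Cost-aware elimination).** Given $\delta$, put $x=\log(4K\log_2(2B)/\delta)$ and $D_i=r_i^2+r_ix$. Let $C_0$ be the constant of Lemma 1. Initially all features are active.

1. In phase $k=1,2,\dots$, compute $\hat L_i$ for each active $i$ on $n_{i,k}=\lceil C_0^24^kD_i\rceil$ fresh examples. Discard $i$ if $\sqrt{\hat L_i}>\min_j\sqrt{\hat L_j}+2^{1-k}$.
2. Stop before the first phase that would raise the total cost above $B/2$.
3. Let $\hat\imath$ have the lowest score in the last completed phase $k$. Return $\hat\imath$ and $\mathrm{Train}(\hat\imath,\hat L_{\hat\imath},n_{\hat\imath,k})$. If no phase was completed, return anything.

## 4 Theoretical Analysis

We treat a single known feature first, then the search among $K$ features, and then lower bounds. All proofs are in Appendix A.

### 4.1 Supervised Learning with a Known Feature

Fix $i$, $n\ge1$ and $x\ge1$, and put $u=(r_i^2+r_ix)/n$.

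**Lemma 1 (Accuracy of the scores).** *For scores computed on $n$ i.i.d. examples, each of the following holds with probability at least $1-e^{-x}$:*
$$\Big|\sqrt{\hat L_i}-\sqrt{L_i}\Big|\le C_0\sqrt u,\qquad\big|\tilde L_i-\bar L_i\big|\le C_0\sqrt u.$$

The first inequality gives an error of order $\sqrt{L_iu}+u$, with no logarithmic factor, although $\ell$ is not smooth. The reason is that subgradients at the optimum can be frequently nonzero only if the risk is large or the norm constraint binds strongly. In the second case, the curvature of the ball confines all near-minimizers to a small set.

**Lemma 2 (Risk of the rejection model).** *If $|\sqrt{\hat L}-\sqrt{L_i}|\le C_0\sqrt u$, then with probability at least $1-2e^{-x}$ the output of $\mathrm{Train}(i,\hat L,n)$ satisfies*
$$\sqrt{R_i(\hat q)}\le\sqrt{L_i}+C_1\sqrt u.$$

### 4.2 Exploratory Learning with an Unknown Best Feature

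#### 4.2.1 Decomposition

We split the error on the square-root scale:
$$\sqrt{R_{\hat\imath}(\hat q)}-\sqrt{L_*}=\underbrace{\sqrt{R_{\hat\imath}(\hat q)}-\sqrt{L_{\hat\imath}}}_{\text{learning error}}+\underbrace{\sqrt{L_{\hat\imath}}-\sqrt{L_*}}_{\text{exploratory regret}}.$$
Call the output *$\tau$-accurate* if the left side is at most $\tau$. Equivalently,
$$R_{\hat\imath}(\hat q)-R_*\le A+2\tau\sqrt{L_*}+\tau^2.\tag{4}$$
By Lemma 5(ii), the excess risk of the deterministic model $\hat f$ is at most twice that of $\hat q$.

#### 4.2.2 Unit Costs

**Lemma 3 (Exploratory regret of Algorithm 1).** *Let $B\ge100K$ and $x\ge1$. Each of the following holds with probability at least $1-e^{-x}$:*
$$\sqrt{L_{i'}}-\sqrt{L_*}\le C\sqrt{\frac{K(r^2+rx)}B},\qquad\bar L_{i''}-\bar L_*\le C\sqrt{\frac{K(r^2+rx)}B}.$$

Combining the three lemmas gives the main result.

**Theorem 1 (Excess risk with unit costs).** *Let all costs be $1$, $B\ge100K$ and $m\ge B/(2\sqrt K)$. For any $\delta\in(0,1)$, put $D=r^2+r\log(1/\delta)$. Algorithm 1 respects the budget and has the following guarantees.*

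*(a) For every distribution, with probability at least $1-\delta$,*
$$R_{\hat\imath}(\hat q)-R_*\le A+C\Big(\sqrt{\frac{L_*KD}B}+\frac{KD}B\Big),\qquad R_{\hat\imath}(\hat f)-R_*\le R_{ap}+C\,\frac{KD}B.$$

*(b) Suppose each $\bar L_i-\bar L_*$ is either zero or at least $\Delta\in(0,1]$, and $B\ge CKr^2/\Delta^2$. Put $\delta_{\rm fail}=\exp(-B\Delta^2/(CKr))$. With probability at least $1-\delta-\delta_{\rm fail}$,*
$$R_{\hat\imath}(\hat q)\le\bar L_*+C\Big(\sqrt{\frac{\bar L_*D}N}+\frac DN\Big),\qquad R_{\hat\imath}(\hat f)-R_*\le R_{ap}+C\,\frac DN,$$
*where $N=\min\{B,m\}$.*

**Remark 1 (Comparison with the earlier bound).** At constant confidence and with $m\asymp B/\log K$, part (b) squares the rate in (2). With $m\ge B$ it also removes all dependence on $K$ from the rate. The algorithm knows neither $\delta$ nor $\Delta$. The bounds on $\hat f$ use the slack in (1), whereas the bounds on $\hat q$ remove that slack.

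Our gap is a population quantity, but an empirical gap also suffices. Fix $\Delta$ satisfying the budget condition in (b). By Lemma 1, all the scores $\tilde L_i$ on the full training set are within $\Delta/12$ of $\bar L_i$, except with probability $K\exp(-m\Delta^2/(Cr))$. Since $m\ge B/(2\sqrt K)$, this probability is absorbed in $\delta_{\rm fail}$ after changing constants. Outside this event, a feature that leads all others by $\Delta$ in unnormalized empirical surrogate risk leads by at least $\Delta/6$ in $\bar L_i$.

**Remark 2 (Range of the surrogate loss).** The loss $\ell$ has range of order $r$. The concentration steps in [1] treat this range as a constant. Tracking it produces the factor $r$ next to $\log(1/\delta)$ and in $\delta_{\rm fail}$.

This factor cannot be removed from the probability of misidentification. Take $\Phi(a)=(1,a)/\sqrt2$ on $[-1,1]$, $\Lambda\ge5$, and uniform labels. Let $a_1=5y/\Lambda$, so that $\bar L_1=0$ by Lemma 5(iii). Let $a_2=-y$ with probability $5/(\Lambda+5)$, and $a_2=a_1$ otherwise. Then $\mathbb E[yh(a_2)]=0$ for every $h$, and Jensen's inequality gives $\bar L_2\ge\theta$. With probability at least $e^{-5B/\Lambda}$, no query reveals a difference. For one of the two orderings, any algorithm therefore picks the worse feature with probability at least $\frac12e^{-5B/\Lambda}$.

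#### 4.2.3 Non-Uniform Costs

Let $\gamma_i=\sqrt{L_i}-\sqrt{L_*}$.

**Theorem 2 (Excess risk with non-uniform costs).** *Let $m\ge B\ge1$ and $\delta\in(0,1)$. Algorithm 2 respects the budget. With probability at least $1-\delta$, its output is $\tau$-accurate for every $\tau\in(0,1]$ such that*
$$B\ge C\sum_{i=1}^K\frac{c_iD_i}{(\gamma_i+\tau)^2}.$$
*For these $\tau$ we also have $R_{\hat\imath}(\hat f)-R_*\le R_{ap}+C\tau^2$.*

**Remark 3 (Gaps in the 0/1 loss).** To reach excess risk $A+\varepsilon$, feature $i$ is charged a budget of order $c_iD_i(L_i+\varepsilon)/(L_i-L_*+\varepsilon)^2$. Moreover, $\gamma_i\ge\sqrt{R_i^*}-\sqrt{R_*+A}$, so any gap in Bayes risk exceeding $A$ is exploited. Remark 4 of [1] asks whether its ordering assumption can be placed on the 0/1 loss. Theorems 1(a) and 2 need no ordering assumption on either loss.

### 4.3 Lower Bounds

In this subsection $\hat{\mathbf x}$ is constant and every feature uses the kernel $(1-|a-a'|)_+$. Distinct integers then have orthonormal feature vectors.

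A *source* is a distribution $Q$ of a *name* $l\in\{1,2,\dots\}$ and a sign $\zeta\in\{\pm1\}$. It generates the feature $a=l\zeta y$, where $y$ is uniform and independent of $(l,\zeta)$. Different features use independent draws. Whichever example the learner chooses, a new query thus reveals exactly one independent draw from the source.

**Lemma 4 (Indistinguishable sources).** *Let $\Lambda\ge C$, $0\le s\le1/C$ and $0<\gamma\le1/C$. There are priors $\Pi_0,\Pi_1$ on sources and an integer $n\ge\Lambda^2/(C\gamma^2\log\Lambda)$ such that:*

1. *under $\Pi_1$, the feature has $R^*=L=\bar L\le s^2$;*
2. *under $\Pi_0$, the feature has $R^*\ge(s+\gamma)^2$;*
3. *the two mixture laws of $n$ draws are within total variation $1/8$.*

Given $s,\Gamma_1,\dots,\Gamma_K\ge0$, let $\mathcal P$ contain the distributions in which some feature $j$ satisfies
$$R_j^*=L_j=\bar L_j\le s^2,\qquad\sqrt{R_i^*}\ge\sqrt{L_j}+\Gamma_i\quad\text{for all }i\ne j.$$
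All of them have $A=0$.

**Theorem 3 (Necessary budget).** *Let $\Lambda_i\ge C$, $s,\Gamma_i\in[0,1/C]$ and $\tau\in(0,1/C]$. Consider any randomized algorithm, with any $m$ and no restriction on the rule it returns.*

*(a) If it is $\tau$-accurate with probability at least $0.9$ throughout $\mathcal P$, then*
$$B\ge\frac1C\Bigg(\max_i\frac{c_ir_i^2}{\tau^2}+\sum_{i=1}^K\frac{c_ir_i^2}{(\Gamma_i+\tau)^2\log r_i}\Bigg).$$

*(b) Let all $c_i=1$ and $\Gamma_i=0$, with $\tau\le s$ and $\delta\le0.1$. If it is $\tau$-accurate with probability at least $1-\delta$ throughout $\mathcal P$, then $B\ge K\log(1/\delta)/(C\tau^2)$.*

**Remark 4 (Optimality).** Part (a) matches Theorem 2 on $\mathcal P$ up to logarithmic factors. Now take unit costs, equal radii, $\Gamma_i=0$ and constant confidence. By (4), both terms of Theorem 1(a) are necessary, with $r^2$ replaced by $r^2/\log r$. For $s=0$ the hard instances have $R_*=R_{ap}=0$, so the same holds for the bound relative to $R_{ap}$. The term $r^2/\tau^2$ is proved on instances with gap at least $\theta/2$. Hence, for $m\ge B$, the rate in Theorem 1(b) is optimal up to constants.

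## 5 Related Work

**Budgeted model selection.** After [1], the closest result is that of Agarwal, Bartlett and Duchi [3], who allocate a budget among unrelated model classes by an optimistic bandit rule. For the present classes their confidence widths have order $r/\sqrt n$ whatever the optimal risk, which leads to square-root rates. Recent work on costly data sources [21] and online feature acquisition [22] concerns different observation models.

**Best arm identification.** Both elimination schemes originate with Even-Dar, Mannor and Mansour [5]. Zhao, Stephens, Szepesvári and Jun [6] obtain simple regret $O(\sqrt{K/B})$ from a modified halving schedule. Lemma 3 applies this type of argument to biased scores, and Theorem 3(b) follows the change-of-measure method of [7]. Ordinary bandit lower bounds do not give the factor $r^2$ in Theorem 3(a).

**Learning with rejection.** The surrogate and its calibration are due to [2]; see also [4, 10]. Van der Hoeven [8] and Sakaue et al. [9] use randomized decoding to turn the gap between a surrogate and the target loss into finite regret. Our rejection model adapts their idea, with a perceptron-style update tuned to keep the constant $1/(3-2\theta)$ exact.

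**Small-loss bounds.** Such bounds hold for smooth losses and fail for general Lipschitz losses [11]. For regularized kernel methods, related bounds in expectation follow from leave-one-out analysis [13]. Koolen, Grünwald and van Erven [12] obtain fast rates for the hinge loss on the unit ball, where that loss is linear. Lemma 1 uses the same curvature but allows any radius and any distribution.

**Estimating the optimal risk.** Evaluating a class can take far fewer samples than learning it [14], so the product $Kr^2$ is not evidently necessary. Lemma 4 adapts the moment-matching lower bounds for nonsmooth functionals [15], support size [16, 17] and Bayes error [18]. We build both priors from one explicit pair of measures, which lets us prescribe the risk level and the gap separately.

## 6 Conclusion

Feature exploration needs no separation between the candidates. Relative to the benchmark of [1], it converges at rate $K/B$ in general and at rate $1/B$ once a gap can be resolved. Two questions remain open in the unit-cost case: the factor $\log r$ between our upper and lower bounds, and the best dependence on $r$ of the coefficient of $\log(1/\delta)$. Like the theory in [1], our analysis concerns the augmented model and does not cover the full model cascade.

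## Appendix A. Omitted Proofs

Section A.1 states two auxiliary lemmas. Sections A.2–A.4 derive the theorems, Sections A.5–A.8 prove Lemmas 1–4, and Section A.9 proves the auxiliary lemmas.

### A.1 Useful Lemmas

**Lemma 5 (Decoding).**

*(i) In (3), $\psi(yq_{f,\alpha}(\mathbf x))\le u_y$ for both labels. Taking $\alpha=0$ gives $R_i^*\le L_i$.*

*(ii) If $f$ is the rounding of $q$, then $R_i(f)-R_*\le2(R_i(q)-R_*)$.*

*(iii) At the values $(h,g)=(\pm(3-2\theta),1-2\theta)$, the loss $\ell$ equals the loss of predicting $\pm1$. At $(0,-2(1-\theta)(1-2\theta))$ it equals $\theta$.*

The values in (iii) are at most $3$ in absolute value. A source with at most $\Lambda^2/18$ names generates at most $\Lambda^2/9$ orthonormal feature vectors, so its encoded Bayes rule lies in $\bar{\mathcal F}$. Therefore
$$R^*=L=\bar L\quad\text{for every source with at most }\Lambda^2/18\text{ names.}\tag{5}$$

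**Lemma 6 (Matching moments).** *Let $k\ge1$ be an integer and $\rho=1/(16k)$. There are finitely supported probability measures $\mu_0$ on $[0,k^2]$ and $\mu_1$ on $[1/4,k^2]$ with*
$$\int v\,d\mu_0=\int v\,d\mu_1\le C,\qquad\mu_0(\{0\})\ge\frac1C,\qquad\int\sqrt v\,d(\mu_1-\mu_0)\ge\frac1C.$$
*Moreover, if entire functions $F_j$ satisfy $\sum_j|F_j(z)|\le e^{2\rho|z|}$ on $\mathbb C$, then $\sum_j|\int F_j\,d(\mu_1-\mu_0)|\le e^{-k}$.*

We also use the following form of Talagrand's inequality [19]. Let $P_n$ be the empirical measure of $n$ i.i.d. draws from $P$. For a separable class of functions $\varphi$ with values in $[0,M]$ and $P\varphi^2\le\sigma^2$, put $Z=\sup_\varphi|(P-P_n)\varphi|$. With probability at least $1-e^{-x}$,
$$Z\le2\,\mathbb EZ+\sigma\sqrt{2x/n}+4Mx/(3n).\tag{6}$$

### A.2 Proof of Theorem 1

In every round $|\mathcal A_t|=\lceil K/2^{t-1}\rceil\le4K2^{-t}$. Each of steps 1 and 2 therefore costs at most $0.04B\sum_{t\ge1}2^{-t/2}<B/10$. Their blocks contain fewer than $0.05B/\sqrt K\le m/10$ examples. Step 3 costs at most $3B/4$ and uses at most $m/2$ examples. So the algorithm is feasible.

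Let $x=2+\log(1/\delta)$. Since $N\ge50$, we have $n\ge N/5$. Condition on $i'$ and $i''$. Apply Lemma 1 to the two scores in step 3, and then Lemma 2 to the fresh training block. With probability at least $1-4e^{-x}$,
$$\sqrt{R_{\hat\imath}(\hat q)}\le\min\big\{\sqrt{L_{i'}},\sqrt{L_{i''}}\big\}+C\sqrt{D/N}.\tag{7}$$

For (a), combine (7) with the first bound of Lemma 3 and $N\ge B/(2K)$. With probability at least $1-5e^{-x}\ge1-\delta$, the output is $\tau$-accurate for $\tau=C\sqrt{KD/B}$. Now use (4).

For (b), apply the second bound of Lemma 3 with $x'=B\Delta^2/(C'Kr)$. If $B\ge C'Kr^2/\Delta^2$, then $x'\ge r\ge1$, and
$$\bar L_{i''}-\bar L_*\le C\sqrt{2/C'}\,\Delta<\Delta$$
for large $C'$. Hence $L_{i''}\le\bar L_{i''}=\bar L_*$ with probability at least $1-e^{-x'}$. Then (7) gives $\sqrt{R_{\hat\imath}(\hat q)}\le\sqrt{\bar L_*}+\tau$ for $\tau=C\sqrt{D/N}$, which is the first claim.

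In both cases $\sqrt{R_{\hat\imath}(\hat q)}\le\sqrt{\bar L_*}+\tau$. Lemma 5(ii), the AM–GM inequality and (1) give
$$R_{\hat\imath}(\hat f)\le2\big(\sqrt{\bar L_*}+\tau\big)^2\le(3-2\theta)\bar L_*+\Big(2+\frac4{1-2\theta}\Big)\tau^2\le R_*+R_{ap}+C\tau^2.\tag{8}$$
This proves the bounds on $\hat f$. ∎

### A.3 Proof of Theorem 2

Training costs no more than the last completed phase. So the total cost, and hence the number of examples used, is at most $B$.

Every executed phase has $4^k\le B$, so at most $K\log_2(2B)$ scores are computed. By a union bound, with probability at least $1-\delta$ all of them satisfy Lemma 1 and the final training satisfies Lemma 2. Work on this event.

In phase $k$, each $\sqrt{\hat L_i}$ is within $2^{-k}$ of $\sqrt{L_i}$. Hence a minimizer of $L_i$ is never discarded, and every feature active in phase $k$ has $\gamma_i\le8\cdot2^{-k}$. If $k$ is the last completed phase, then $\gamma_{\hat\imath}\le2\cdot2^{-k}$, and the output is $(2+C_1)2^{-k}$-accurate.

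Let $k_\tau$ be the least integer $k$ with $(2+C_1)2^{-k}\le\tau$. A feature active in a phase $k\le k_\tau$ has $\gamma_i+\tau\le C2^{-k}$. Summing a geometric series, its cost over all such phases is at most $Cc_iD_i/(\gamma_i+\tau)^2$. Under the stated condition these costs total at most $B/2$. So phase $k_\tau$ is completed and the output is $\tau$-accurate. The bound on $\hat f$ follows from (8). ∎

### A.4 Proof of Theorem 3

Given a name with $\Pr(\zeta=-1\mid l)=\pi$, the actions "follow $\operatorname{sign}a$", "oppose $\operatorname{sign}a$" and "reject" have risks $\pi$, $1-\pi$ and $\theta$. Call a name *clean* if $\pi=0$. Let $T_j$ be the number of queries to feature $j$.

**The cost of learning.** Fix $j$. Give every other feature a single name with a uniform sign, so that its Bayes risk is $\theta$. Give feature $j$ a clean name of mass $1-p$ and $M=\lfloor\Lambda_j^2/20\rfloor$ further names of mass $p/M$ each. Each further name has $\pi=\pi_0$ or $\pi_1$, according to an independent uniform bit. For a large constant $C_2$, choose:

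- if $s\ge C_2\tau$: $p=s^2/\theta$, $\beta=40\theta\tau/s$ and $(\pi_0,\pi_1)=(\theta-\beta,\theta+\beta)$;
- if $s<C_2\tau$: $p=20\tau^2/\theta$, $\beta=2\theta$ and $(\pi_0,\pi_1)=(0,1)$.

By (5) these instances lie in $\mathcal P$, with $L_*\le s^2$ in the first case and $L_*=0$ in the second. In both cases $p\beta/10>2\tau\sqrt{L_*}+\tau^2$.

We use Assouad's argument. For every action, the conditional regrets under $\pi_0$ and $\pi_1$ sum to at least $\beta$. Estimate each bit by the value under which the returned rule has smaller regret at that name, and arbitrarily if $\hat\imath\ne j$. When $\hat\imath=j$, each wrong estimate contributes at least $p\beta/(2M)$ to the excess risk. When $\hat\imath\ne j$, the output is not $\tau$-accurate.

Flipping one bit changes the source by at most $C\tau^2/M$ in squared Hellinger distance. If $B/c_j\le M/(C'\tau^2)$ for large $C'$, the corresponding laws of all observations are within total variation $0.2$. Each estimate then errs with probability at least $0.4$. So with probability at least $1/4$, at least a fifth of them err, and the output is not $\tau$-accurate. Thus $B\ge c_jr_j^2/(C\tau^2)$ for every $j$.

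**The cost of selection.** For each $i$, take the priors and the integer $n_i$ of Lemma 4 with $\Lambda=\Lambda_i$ and $\gamma=\Gamma_i+2\tau$. Under $\mathbb P_0$, draw all sources independently from their priors $\Pi_0$. Under $\mathbb P_j$, draw source $j$ from its prior $\Pi_1$ instead. Instances drawn under $\mathbb P_j$ lie in $\mathcal P$, and a $\tau$-accurate output must have $\hat\imath=j$.

The set $I=\{j:\mathbb P_0(\hat\imath=j)\le1/2\}$ omits at most one index. Suppose that $B<\frac18\sum_{j\in I}c_jn_j$. Since
$$\sum_jc_jn_j\,\mathbb P_0(T_j>n_j)\le B,$$
some $j\in I$ has $\mathbb P_0(T_j>n_j)\le1/8$. The event $\{T_j\le n_j,\ \hat\imath\ne j\}$ then has $\mathbb P_0$-probability at least $3/8$. It depends on source $j$ only through its first $n_j$ draws, so its $\mathbb P_j$-probability is at least $1/4$. This contradicts the assumed accuracy.

Hence $B\ge\frac18\sum_{j\in I}c_jn_j$. The term of the omitted index is covered by the cost of learning. This proves (a).

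**The cost of confidence.** Let $Q_p$ have one name of mass $p$ with a uniform sign, and one clean name. Its Bayes risk is $\theta p$. Set $\theta p_0=(s+2\tau)^2$ and $\theta p_1=s^2$. Since $\tau\le s$,
$$\mathrm{KL}(Q_{p_0}\|Q_{p_1})\le\frac{(p_0-p_1)^2}{p_1(1-p_1)}\le C\tau^2.$$
Define $\mathbb P_0$, $\mathbb P_j$ and $I$ as above, using these two sources. Some $j\in I$ has $\mathbb E_0T_j\le B/(K-1)$. The event $\{\hat\imath\ne j\}$ has probability at least $1/2$ under $\mathbb P_0$ and at most $\delta$ under $\mathbb P_j$. The chain rule for KL divergence [20, Chapter 15] and data processing give
$$C\tau^2\,\mathbb E_0T_j\ge\tfrac12\log\frac1{4\delta}.$$
This proves (b). ∎

### A.5 Proof of Lemma 1

Drop the index $i$. Write $W=\sqrt2\Lambda$, $G=\kappa/(1-2\theta)$ and $\ell_f=\ell(f,\cdot)$. From its definition, the loss has the form
$$\ell_f(z)=\max_{k\in\{0,1,2\}}\{b_k-\langle\xi_k(z),f\rangle\},\qquad0\le b_k\le\tfrac12,\quad\|\xi_k(z)\|\le Gb_k,\tag{9}$$
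with $b_0=0$. In particular $0\le\ell_f\le Cr$ on $\mathcal F$.

**Step 1: localization.** Let $\varphi_f\ge0$ be convex and Lipschitz in $f$ on a convex set, and let $P\varphi_f$ have minimum $V$ at $f^*$. For $\varepsilon>0$ with $\varepsilon\ge V$, put
$$\mathcal U=\{f:P\varphi_f\le V+\varepsilon\},\qquad Z=\sup_{f\in\mathcal U}|(P-P_n)\varphi_f|.$$
We claim that
$$V-2Z\le\inf_fP_n\varphi_f\le P_n\varphi_{f^*}\le V+Z.\tag{10}$$
Only the first inequality needs proof. It follows from nonnegativity if $2Z>\varepsilon$, so assume $2Z\le\varepsilon$. For $f\in\mathcal U$ we have $P_n\varphi_f\ge V-Z$. For $f\notin\mathcal U$, choose $f'$ on the segment from $f^*$ to $f$ with $P\varphi_{f'}=V+\varepsilon$. Then $P_n\varphi_{f'}\ge V+Z\ge P_n\varphi_{f^*}$. Convexity gives $P_n\varphi_f\ge P_n\varphi_{f'}\ge V$.

**Step 2: a minorant of the loss.** If $L=0$, then $\hat L=0$ almost surely, so assume $L>0$. For $f\in\mathcal F$ and a measurable map $p$ from examples to the probability simplex, consider
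$$\mathbb E\sum_kp_k(z)\big(b_k-\langle\xi_k(z),f\rangle\big).$$
Both domains are convex and weakly compact, the second in $L^2(P)^3$. The expression is affine and weakly continuous in each argument. By the minimax theorem it has a saddle point $(f^*,p^*)$, whose value is $L$.

Put $b=\sum_kp_k^*b_k$, $\xi=\sum_kp_k^*\xi_k$, $\mu=\mathbb E\xi$ and $\lambda=W\|\mu\|$. Since $f^*$ maximizes $\langle\mu,\cdot\rangle$ on the ball,
$$\langle\mu,f^*\rangle=\lambda,\qquad\mu=\lambda f^*/W^2,\qquad\mathbb Eb=L+\lambda,$$
and $\|f^*\|=W$ if $\lambda>0$. By (9),
$$\mathbb E\|\xi\|^2\le G^2\,\mathbb Eb^2\le G^2(L+\lambda).\tag{11}$$
Let $\varphi_f=(b-\langle\xi,f\rangle)_+$. Then $\varphi_f\le\ell_f$, and for $f\in\mathcal F$,
$$P\varphi_f\ge L+\langle\mu,f^*-f\rangle\ge L+\frac{\lambda\|f-f^*\|^2}{2W^2}.\tag{12}$$
Since $P\ell_{f^*}=L$, it follows that $\varphi_{f^*}=\ell_{f^*}$ almost surely. Applying (10) with $V=\varepsilon=L$ therefore gives $|\hat L-L|\le2Z$.

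**Step 3: the multiplier cancels.** For $f\in\mathcal U$, inequality (12) gives $\lambda\|f-f^*\|^2\le2W^2L$. Also $\|f-f^*\|^2\le4W^2$. Hence
$$\|f-f^*\|^2\le\frac{6W^2L}{L+\lambda}.$$
Symmetrization, the contraction inequality and (11) yield
$$\mathbb E\sup_{f\in\mathcal U}|(P-P_n)(\varphi_f-\varphi_{f^*})|\le4\sqrt{\frac{6W^2L}{L+\lambda}}\sqrt{\frac{G^2(L+\lambda)}n}\le Cr\sqrt{\frac Ln}.$$
On $\mathcal U$ we have $P\varphi_f^2\le CrL$. Adding the deviation of $\varphi_{f^*}$ gives $\mathbb EZ\le Cr\sqrt{L/n}$. By (6), with probability at least $1-e^{-x}$,
$$|\hat L-L|\le C(\sqrt{Lu}+u).$$
If $L\ge u$, use $|\sqrt{\hat L}-\sqrt L|\le|\hat L-L|/\sqrt L$. Otherwise use $|\sqrt{\hat L}-\sqrt L|\le|\hat L-L|^{1/2}$. This proves the first inequality.

**Step 4: the second score.** Apply (10) on $\bar{\mathcal F}$ with $\varphi_f=\ell_f$, $V=\bar L$ and $\varepsilon=1$. Symmetrization and contraction, using $\max\{s,t\}=(s+t+|s-t|)/2$ in (9), give $\mathbb EZ\le Cr/\sqrt n$. On $\mathcal U$ we have $P\ell_f^2\le Cr$. So (6) gives $|\tilde L-\bar L|\le C(\sqrt u+u)$ with probability at least $1-e^{-x}$. Both $\tilde L$ and $\bar L$ lie in $[0,1/2]$, so the term $u$ can be absorbed. ∎

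### A.6 Proof of Lemma 2

Drop the index $i$, let $f^*\in\mathcal F$ attain $L$, and write $E=\sqrt{Lu}+u$. By (9), subgradients have norm at most $G$. On a round with an update, convexity and $\eta G^2/2=\alpha\theta$ give
$$\ell(f_t,z_t)-\alpha\theta\le\ell(f^*,z_t)+\frac{\|f_t-f^*\|^2-\|f_{t+1}-f^*\|^2}{2\eta}.$$
On the other rounds $(\ell(f_t,z_t)-\alpha\theta)_+=0$. Let $\psi_t=\psi(y_tq_{f_t,\alpha}(\mathbf x_t))\in[0,1]$. Summing and using Lemma 5(i), we obtain
$$\frac1n\sum_t\psi_t\le(1+2\alpha)\Big(\frac1n\sum_t\ell(f^*,z_t)+\frac{Cr^2}{\alpha n}\Big).$$

By Bernstein's inequality, the average on the right is at most $L+CE$ with probability at least $1-e^{-x}$. The choice of $\alpha$ and the hypothesis on $\hat L$ give
$$\frac{r^2}{\alpha n}\le2u+2\sqrt{u\hat L}\le CE,\qquad\alpha\sqrt L\le\alpha\sqrt{\hat L}+C_0\sqrt u\le C\sqrt u.$$
Thus $\frac1n\sum_t\psi_t\le L+CE$.

Given the past, $\psi_t$ has mean $R(q_{f_t,\alpha})$. For fixed $\lambda>0$, we have $e^{-\lambda s}\le1-(1-e^{-\lambda})s$ on $[0,1]$, and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. Iterated conditioning gives
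$$\mathbb E\exp\Big(\frac\lambda{1+\lambda}\sum_tR(q_{f_t,\alpha})-\lambda\sum_t\psi_t\Big)\le1.$$
By Markov's inequality and convexity of $\psi$, with probability at least $1-e^{-x}$,
$$R(\hat q)\le(1+\lambda)\Big(\frac1n\sum_t\psi_t+\frac x{\lambda n}\Big).$$
Taking $\lambda=\sqrt{u/(L+u)}$ gives $R(\hat q)\le L+CE\le(\sqrt L+C_1\sqrt u)^2$. ∎

### A.7 Proof of Lemma 3

For step 1, let $v_i=\sqrt{L_i}$, estimated by $\sqrt{\hat L_i}$. For step 2, let $v_i=\bar L_i$, estimated by $\tilde L_i$. Put $x_t=x+t+2$ and $\varepsilon_t=C_0\sqrt{(r^2+rx_t)/n_t}$. Call an estimate in round $t$ *bad* if its error exceeds $\varepsilon_t$.

Given $\mathcal A_t$, each estimate is bad with probability at most $e^{-x_t}$, by Lemma 1. Fix a minimizer of $v_i$ in $\mathcal A_t$. By Markov's inequality, with probability at least $1-3e^{-x_t}$ its estimate is not bad and fewer than half of all estimates are bad. No independence between features is needed here.

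If that minimizer is discarded, every survivor has an estimate at most as large, and some survivor's estimate is not bad. In either case,
$$\min_{i\in\mathcal A_{t+1}}v_i\le\min_{i\in\mathcal A_t}v_i+2\varepsilon_t.$$
Finally, $\sum_t3e^{-x_t}\le e^{-x}$. Since $n_t\ge2^{t/2}B/(200K)$, we also have $\sum_t\varepsilon_t\le C\sqrt{K(r^2+rx)/B}$. ∎

### A.8 Proof of Lemma 4

Let $M=\lfloor\Lambda^2/10^4\rfloor$ and $k=\lceil2\log M\rceil$. Take $\rho,\mu_0,\mu_1$ from Lemma 6.

For $b\in\{0,1\}$ we construct random intensities $\lambda_{l,\pm}\ge0$ and normalize them to obtain a source. Name $1$ is clean and has a deterministic intensity $\nu$, the same for both values of $b$. Put
$$S=\sum_{l\ge2}(\lambda_{l,+}+\lambda_{l,-}),\qquad U=\sum_{l\ge2}\min\{\lambda_{l,+},\ \lambda_{l,-},\ \theta(\lambda_{l,+}+\lambda_{l,-})\}.$$
The Bayes risk is $U/(\nu+S)$. We will arrange three properties:

- **(P1)** Conclusion 1 (for $b=1$) and conclusion 2 (for $b=0$) each hold with probability at least $0.98$.
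- **(P2)** $\nu\ge M\rho/(C\gamma^2)$.
- **(P3)** The two mixture laws of the Poisson counts with intensities $\lambda_{l,\pm}$ are within total variation $Me^{-k}\le1/M$.

These properties suffice. Put the Poisson points in random order and keep the first $n=\lfloor\nu/2\rfloor$. They are i.i.d. draws from the source unless there are too few points, which has probability at most $4/\nu$ by Chebyshev's inequality. Define $\Pi_b$ by conditioning on the event in (P1). The laws of $n$ draws then differ by at most $1/M+8/\nu+0.04\le1/8$, and (P2) gives the required size of $n$.

The construction has two cases, separated by a constant $C_3$ fixed in the first.

**Case 1: $s\ge C_3\gamma$.** Let $\beta=\min\{\theta,1-2\theta\}$, and let $d\ge\sqrt\rho$ be chosen below. For each of the names $2,\dots,M+1$, independently draw $v\sim\mu_b$ and set $t=\pm\sqrt{\rho v}$ with a uniform sign. Give that name the intensities
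$$\lambda_+(t)=(1-\theta)(d^2+t^2)+\beta dt,\qquad\lambda_-(t)=\theta(d^2+t^2)-\beta dt.$$
For all real $t$, the ratio $\lambda_-/(\lambda_++\lambda_-)$ lies in $[\theta/2,1/2]$. The name contributes $d^2+t^2$ to $S$ and $\theta(d^2+t^2)-\beta d\,t_+$ to $U$.

Let $\bar S$ and $\bar U_b$ be the means of $S$ and $U$. By Lemma 6, $\bar S$ does not depend on $b$, and
$$Md^2\le\bar S\le CMd^2,\qquad\frac{\theta\bar S}2\le\bar U_b\le\theta\bar S,\qquad\bar U_0-\bar U_1\ge\frac{Md\sqrt\rho}C.$$
Hence $\log(\bar U_0/\bar U_1)\ge8\sqrt\rho/(C_3d)$ for a constant $C_3$ independent of $d$. Set $\varepsilon=\gamma/s$ and $d=\sqrt\rho/(C_3\varepsilon)$. The case assumption gives $d\ge\sqrt\rho$, and we obtain $\bar U_0\ge e^{8\varepsilon}\bar U_1$.

Since $|t|\le k\sqrt\rho$, the standard deviations of $S$ and $U$ are at most $2\sqrt M\,k^2d\sqrt\rho$. Relative to their means, this is at most $Ck^2M^{-1/2}\varepsilon$. For large $M$, Chebyshev's inequality puts both variables within a factor $e^{\pm\varepsilon}$ of their means with probability at least $0.98$.

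Define $\nu$ by $\nu+\bar S=e^{2\varepsilon}\bar U_1/s^2$. On the event just described, the Bayes risk is at most $s^2$ for $b=1$, and at least $e^{4\varepsilon}s^2\ge(s+\gamma)^2$ for $b=0$. Together with (5), this proves (P1). For $s^2\le\theta/4$,
$$\nu\ge\bar S\Big(\frac\theta{2s^2}-1\Big)\ge\frac{\theta Md^2}{4s^2}=\frac{\theta M\rho}{4C_3^2\gamma^2},$$
which is (P2).

Each $\lambda_\pm$ has the form $p(t-t_0)^2+p'$, with $t_0$ real, $p'\ge0$, and $p=1-\theta$ or $p=\theta$, respectively. For complex $t$ this gives $|\lambda_\pm|-\operatorname{Re}\lambda_\pm\le2p(\operatorname{Im}t)^2$. Therefore
$$\sum_{j_+,j_-\ge0}\Big|e^{-\lambda_+-\lambda_-}\frac{\lambda_+^{j_+}\lambda_-^{j_-}}{j_+!\,j_-!}\Big|\le e^{2|t|^2}.$$
Averaging each Poisson probability over $\pm t$ gives an entire function of $z=t^2/\rho$. This family satisfies the hypothesis of Lemma 6, so the count laws at one name differ by at most $e^{-k}$. Independence across the $M$ names gives (P3).

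**Case 2: $s<C_3\gamma$.** Fix a large integer $J$, and let $\mathcal X=\{2,\dots,J\}\times\{\pm1\}$. For each atom $v>0$ of $\mu_b$, create an independent Poisson number of *cells*, with mean $M\mu_b(\{v\})/v$. Each cell places intensity $\rho v$ on an independent uniform point of $\mathcal X$. In addition, spread intensity $M\rho\,\mu_b(\{0\})$ uniformly over $\mathcal X$. Set
$$\nu=\frac{\theta M\rho\,\mu_0(\{0\})}{2(s+\gamma)^2}.$$
Then (P2) holds.

For $b=1$ there is no spread intensity, and the expected number of cells is at most $4M$. For large $J$, with probability at least $0.98$ there are at most $400M$ cells and their names are distinct. Then $U=0$ and (5) applies.

For $b=0$, the spread intensity alone gives $U\ge\theta M\rho\,\mu_0(\{0\})$. Also $\mathbb ES=M\rho\le\nu/100$ when $s+\gamma$ is small. So $S\le\nu$ with probability at least $0.99$, and then the Bayes risk is at least $(s+\gamma)^2$. This proves (P1).

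For $j\ge1$, let $N_j$ be the number of cells that produce exactly $j$ Poisson points, counting each point from the spread intensity as a cell with $j=1$. The $N_j$ are independent Poisson variables with means $M\int F_j\,d\mu_b$, where
$$F_j(z)=\rho\,e^{-\rho z}\frac{(\rho z)^{j-1}}{j!},\qquad\sum_{j\ge1}|F_j(z)|\le e^{2\rho|z|}.$$
The counts on $\mathcal X$ are obtained from $(N_j)$ by placing each group of points at an independent uniform location. This operation does not depend on $b$. The total variation between two Poisson laws is at most the difference of their means, so Lemma 6 gives (P3). ∎

### A.9 Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** Write $\ell_y=\ell(f,\mathbf x,y)$. Use the first term of the surrogate with weight $\theta$ for each label, and its second term with weight $1-2\theta$. This gives
$$(3-2\theta)\big[(1-\theta)\ell_y+\theta\ell_{-y}\big]\ge\theta(2+g)+\theta(1-2\theta-g)=\theta(3-2\theta).$$
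It follows that $(1-\theta)u_y+\theta u_{-y}\ge\theta$ for both labels. In particular, at most one of the $u_y$ is below $\theta$.

If neither is, then $q=0$ and $\psi(0)=\theta\le u_y$. If $u_y<\theta$, then $yq=1-u_y/\theta$, and
$$\psi(yq)=u_y,\qquad\psi(-yq)=1-\frac{1-\theta}\theta u_y\le u_{-y}.$$
This proves (i).

The rounded action has probability at least $1/2$ under $q$, and conditional regrets are nonnegative. Hence $R_i(f)-R_i^*\le2(R_i(q)-R_i^*)$. Since $R_i^*\ge R_*$, part (ii) follows. Part (iii) is direct substitution. ∎

**Proof of Lemma 6.** Let $\mathcal V=\{1/4,1/2\}\cup\{1,4,\dots,k^2\}$ and
$$\omega_v=\prod_{v'\in\mathcal V\setminus\{v\}}(1-v/v')^{-1}.$$
By Lagrange interpolation, $\sum_v\omega_vp(v)=p(0)$ for every polynomial $p$ of degree at most $k$. For $1\le l\le k$,
$$|\omega_{l^2}|=\frac{2(k!)^2}{(k-l)!\,(k+l)!}\cdot\frac1{(4l^2-1)(2l^2-1)}\le\frac1{l^4}.$$
The remaining two weights are at most $2\prod_{l\ge1}(1-1/(2l^2))^{-1}$ in absolute value. So $\sum_v|\omega_v|(1+v)\le C$.

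Put $\Omega=\sum_v(\omega_v)_+\in[1,C]$. With $\delta_v$ the point mass at $v$, define
$$\mu_1=\frac1\Omega\sum_v(\omega_v)_+\delta_v,\qquad\mu_0=\frac1\Omega\Big(\delta_0+\sum_v(-\omega_v)_+\delta_v\Big).$$
These are probability measures with equal moments up to order $k$. Their common mean is at most $C$, and $\mu_0(\{0\})=1/\Omega$.

Partial fractions and $\sum_v1/v<8$ give, for $t\ge0$,
$$\sum_v\omega_v\frac v{v+t}=\prod_v\frac v{v+t}\ge e^{-8t}.$$
Integrate against $dt/(\pi\sqrt t)$ over $(0,\infty)$. The result is $\sum_v\omega_v\sqrt v\ge1/\sqrt{8\pi}$, which proves $\int\sqrt v\,d(\mu_1-\mu_0)\ge1/C$.

Finally, write $F_j(z)=\sum_lF_{j,l}z^l$. On the circle $|z|=e^2k^2$ we have $2\rho|z|\le k$. Cauchy's formula, summed over $j$, gives $\sum_j|F_{j,l}|\le e^k(e^2k^2)^{-l}$. The terms with $l\le k$ integrate to zero against $\mu_1-\mu_0$, and both measures are supported in $[0,k^2]$. Therefore
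$$\sum_j\Big|\int F_j\,d(\mu_1-\mu_0)\Big|\le2e^k\sum_{l>k}e^{-2l}\le e^{-k}.\qquad∎$$
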